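# Utility Limits for Private Sharing of I.I.D. Data When Some Time Slots Are Exposed

Claude

*Autonomous unpublished manuscript*

***Abstract*—A provider wants to reveal a function $X$ of its data while hiding another function $Y$. For i.i.d. data on a finite alphabet, encoding $T$ time slots jointly is known to bring the equivocation of $X^T$ under perfect privacy within $O(\ln T)$ of the lower bound $T\,I(X;Y)$. We ask how much of this gain survives if the recipient also obtains the raw data of any fixed set of at most $k$ slots, and the other slots must stay private. For $k/T\to\kappa$ and leakage that vanishes subexponentially, we give a single-letter formula. If the best single-slot scheme misses the lower bound, we show that the gap is $\Theta(k+\min\{\ln(1/\varepsilon),\,k\ln(T/k)\})$ for large $T$, all $2\le k<T$ and all leakage budgets $\varepsilon\le1/T$. For such sources and small $\kappa>0$, zero leakage therefore costs strictly more per slot than vanishing leakage. Finally, when $\kappa>2(1-\mathbb E\,p(X|Y))$, aggregation under zero leakage yields only an exponentially small gain.**

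## I. Introduction

Personal data is rarely seen through a single channel. Suppose that a phone sends an application a summary of a week of sensor readings, designed to be useful and yet independent of the user's location. The application may still learn the raw readings at a few moments of that week, for instance from a public check-in. Those moments are lost, but the user expects the rest of the week to remain private. If each time slot was encoded separately, it does. If the week was encoded as one block, the exposed readings may act as a key to the others.

We study this question in the model of Chakraborty, Bitouzé, Srivastava and Dolecek [1]. A provider holds data $D$ and sends a message $M$ that should reveal a whitelist $X=f(D)$ and hide a blacklist $Y=g(D)$. They prove that perfect privacy forces $H(X|M)\ge I(X;Y)$, compute the best single-slot message by a linear program, and observe that aggregating slots moves the optimum toward the bound. They leave the effect of side information as future work.

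Without side information, aggregation is now well understood. The strong functional representation lemma [2], applied to privacy in [3], [4], reduces the total gap over $T$ slots to $O(\ln T)$. The logarithmic term and the constants are refined in [5]–[7], and [8] characterizes the sources with no gap. We show that, for every source that has a gap, these improvements cannot be retained under exposure, and we quantify the loss.

Our privacy constraint is an instance of mutual-information Pufferfish privacy [9], with an adversary like that of the wiretap channel of type II [10]. Differences between exact and approximate security are known for exposure-resilient functions [11], and for $k$-wise independent distributions, whose entropy is bounded below in [12] and whose approximate versions are much cheaper [13]. The bounds of [12] do not apply directly here, since a private message need not leave the slots $k$-wise independent. Our schemes build on soft covering [14] and on the use of duality and hypercontractivity to obtain exact $k$-wise independence [15], [16]. Our lower bounds borrow from the polynomial method [17] and oracle interrogation [18] in quantum query complexity, although the problem is entirely classical.

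The paper is organized as follows. Section II defines the model and gives a first lower bound. Section III determines the optimal utility per slot under vanishing leakage. Section IV determines the order of the gap for $k\ge2$ and leakage between $0$ and $1/T$. At zero leakage and under a rank condition, it also finds the leading constant within a factor of two when $1\ll k\ll T$. Section V gives a level of exposure beyond which aggregation under zero leakage is useless, and Section VI lists what remains open.

## II. Preliminaries

Let $D_1,\dots,D_T$ be i.i.d. on a finite alphabet, with $X_t=f(D_t)\in\mathcal X$ and $Y_t=g(D_t)\in\mathcal Y$. All letters have positive probability and logarithms are natural. The provider draws a finite-valued message from $p(M|D^T)$. A set $S\subseteq[T]$ of slots, with complement $\bar S$, is exposed. This set is unknown to the provider and does not depend on the data or the message. We define the *leakage* and the *gap* by

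$$\ell_k(M)\triangleq\max_{|S|\le k}I(M;Y_{\bar S}|D_S)=\max_{|S|\le k}I(M,D_S;Y_{\bar S}),\tag{1}$$

$$G(T,k,\varepsilon)\triangleq\inf_{M:\ \ell_k(M)\le\varepsilon}H(X^T|M)-T\,I(X;Y).\tag{2}$$

The problem of [1] is $k=\varepsilon=0$. Its linear program computes the single-slot gap $\Delta\triangleq G(1,0,0)$. Using the best single-slot message independently in each slot gives $G(T,k,0)\le T\Delta$ for every $k$. Implied constants depend only on the distribution of $(X,Y)$ unless stated otherwise.

The chain rule gives the identity behind [1, Theorem 1]:

$$\sigma(M)\triangleq H(X^T|M)+I(M;Y^T)-T\,I(X;Y)=H(X^T|M,Y^T)+I(M;Y^T|X^T).\tag{3}$$

We use three conventions.

*Constructions.* We specify a joint law of $(M,X^T,Y^T)$ with the correct $(X^T,Y^T)$ marginal, and the provider samples from $p(M|X^T,Y^T)$. In that case $D_S$ can be replaced by $(X_S,Y_S)$ in (1).

*Symmetry.* The provider can permute the slots uniformly at random before encoding and append the permutation to $M$. This preserves $H(X^T|M)$ and $\sigma(M)$ and does not increase $\ell_k(M)$. In lower bounds we may therefore take $M$ to be *symmetric*: permuting the slots changes the joint law only by a relabeling of the message.

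*Compactness.* An auxiliary RV $U$ is described by the law of the posterior $p(X,Y|U)$, a measure on the simplex with mean $p(X,Y)$. These measures form a weakly compact set. Conditional entropies and mean conditional variances are integrals of continuous functions against them. By Carathéodory's theorem, any sequence of auxiliary RVs thus has a subsequence along which any finite list of such quantities converges to its value at some finite-valued $U$.

**Lemma 1.** *Let $k<T$ and let $M$ be symmetric with $\ell_k(M)\le\varepsilon$. Then some $U$ with $I(U;Y)\le\varepsilon$ satisfies*

$$H(X^T|M)\ge k\,H(X|U)+(T-k)\,I(X,U;Y)-\varepsilon.\tag{4}$$

*Proof:* Take $U=(M,X_1^k)$ and $(X,Y)=(X_{k+1},Y_{k+1})$. By (1), $I(U;Y_{k+1}^T)\le\varepsilon$. By symmetry,

$$H(X_1^k|M)=\sum_{t=1}^kH(X_{k+1}|M,X_1^{t-1})\ge k\,H(X|U).$$

Since the $Y_t$ are independent,

$$H(X_{k+1}^T|U)\ge I(X_{k+1}^T,U;Y_{k+1}^T)-I(U;Y_{k+1}^T)\ge\sum_{t>k}I(X_t,U;Y_t)-\varepsilon.$$

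The terms of the last sum are equal by symmetry. Adding the two bounds gives (4). □

## III. Maximizing Utility under Vanishing Leakage

The strong functional representation lemma [2, Theorem 1] implies the following. For finite RVs $A,B$, there is a finite RV $Z$, independent of $B$, such that $A$ is a function of $(Z,B)$ and $H(A|Z)\le I(A;B)+\ln(I(A;B)+1)+4$.

Let $(X_t,Y_t,U_t)$ be i.i.d. Apply this result conditionally on each value of $U^T$, and let $Z$ collect the resulting variables, drawn independently. Then $Z$ is independent of $(Y^T,U^T)$, and

$$X^T=F(Z,Y^T,U^T),\qquad H(X^T|Z,U^T)\le T\,I(X;Y|U)+\ln T+O(1)\tag{5}$$

for some function $F$. To withstand exposure, we publish several copies of $Z$ and hide which one was used.

**Lemma 2.** *Let $U$ be independent of $Y$, let $\theta,\varepsilon\in(0,1]$, and put $H_\theta=\theta^{-1}\ln\mathbb E\,p(X|Y,U)^{-\theta}$. Then*

$$G(T,k,\varepsilon)\le T\,I(U;Y|X)+kH_\theta+\frac1\theta\ln\frac1{\theta\varepsilon}+\ln T+O(1).\tag{6}$$

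*Proof:* Let $N=\lceil e^{kH_\theta}(\theta\varepsilon)^{-1/\theta}\rceil$. Independently draw $(Y^T,U^T)$, copies $Z_1,\dots,Z_N$ of $Z$, and a uniform index $K\in[N]$. Set

$$X^T=F(Z_K,Y^T,U^T),\qquad M=(U^T,Z_1^N).$$

The triple $(X^T,Y^T,U^T)$ has the correct law, and $H(X^T|M)\le\ln N+H(X^T|Z_K,U^T)$. As $I(X;Y|U)=I(X;Y)+I(U;Y|X)$, (5) gives the required equivocation.

It remains to bound the leakage. Fix $|S|\le k$. The vector $Y_{\bar S}$ is independent of $(U^T,X_S,Y_S)$, and $Z_1^N$ is independent of $(Y^T,U^T)$. Hence

$$I(M;Y_{\bar S}|X_S,Y_S)\le I(Z_1^N;X_S|Y^T,U^T).$$

Given $(Y^T,U^T)$, the law $\hat P$ of $X_S$ conditional on $Z_1^N$ is the empirical law of $N$ independent samples from $P=p(\cdot|Y_S,U_S)$. The mean of $\hat P(X_S)$ given $(X_S,Y^T,U^T)$ is at most $P(X_S)+1/N$. By Jensen's inequality and $\ln(1+a)\le a^\theta/\theta$,

$$I(Z_1^N;X_S|Y^T,U^T)=\mathbb E\ln\frac{\hat P(X_S)}{P(X_S)}\le\mathbb E\ln\Big(1+\frac1{NP(X_S)}\Big)\le\frac{e^{\theta kH_\theta}}{\theta N^\theta}\le\varepsilon.\qquad\square$$

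**Theorem 1.** *Let $T\to\infty$ with $k<T$ and $k/T\to\kappa$. Let $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(T)$. Then the least equivocation per slot, $I(X;Y)+G(T,k,\varepsilon)/T$, converges to*

$$R(\kappa)\triangleq\min_{U:\ I(U;Y)=0}\big[\kappa H(X|U)+(1-\kappa)I(X;Y|U)\big].\tag{7}$$

*Proof:* The lower bound follows from Lemma 1, the inequality $I(X,U;Y)\ge I(X;Y|U)$, and compactness. For the upper bound, divide (6) by $T$, let $T\to\infty$, and then let $\theta\to0$. We have $H_\theta\to H(X|Y,U)$, and the bracket in (7) equals $I(X;Y)+I(U;Y|X)+\kappa H(X|Y,U)$. □

The formula connects the two main quantities of [1]. The value $R(0)=I(X;Y)$ is their lower bound, and $R(1)=I(X;Y)+\Delta$ is the value of their linear program. Concavity of $R$ and the choice of a constant $U$ give

$$\kappa\Delta\le R(\kappa)-I(X;Y)\le\kappa H(X|Y).\tag{8}$$

## IV. Maximizing Utility under Small and Zero Leakage

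The scheme of Section III needs an unbounded list as $\varepsilon\to0$. We first show that a list of roughly $(T/k)^k$ entries suffices to remove the leakage completely. We then show that the resulting cost is necessary up to a constant factor.

A function of independent variables has *degree at most $j$* if it is a sum of functions that each depend on at most $j$ of them.

### A. A Scheme with Zero Leakage

Let $\lambda$ be the smallest positive value of $p(x|y)$. On a product space in which every outcome of every coordinate has probability at least $\lambda$, a function $q$ of degree at most $k$ satisfies $\|q\|_4\le(\sqrt3\,\lambda^{-1/4})^k\|q\|_2$ [19, Theorem 10.21]. Hölder's inequality then gives

$$\|q\|_2\le\Lambda\|q\|_1,\qquad\Lambda\triangleq(3/\sqrt\lambda)^k.\tag{9}$$

**Lemma 3.** *For $1\le k<T$,*

$$G(T,k,0)\le k\ln\frac{9e|\mathcal X|T}{\lambda k}+4\ln T+O(1).\tag{10}$$

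*Proof:* Use (5) with $U$ constant. Put $\eta=1/T$ and $N=\lceil(e|\mathcal X|T/k)^k\Lambda^2T^3\rceil$. Let $M=(Z_1,\dots,Z_N)$ consist of independent copies of $Z$, independent of $Y^T$. We construct the law of $X^T$ given $M=m$ and $Y^T=y$.

Fix $y$ and let $P=p(\cdot|y)$, a product law on $\mathcal X^T$. The words $x_j=F(Z_j,y)$ are i.i.d. with law $P$. Write $\hat P_m$ for their empirical law when $M=m$. Let the vector $\chi(x)$ list an orthonormal basis of the zero-mean functions of degree at most $k$ in $L^2(P)$. It has at most $(e|\mathcal X|T/k)^k$ entries. Call $m$ *good for $y$* if

$$\Big\|\frac1N\sum_j\chi(x_j)\Big\|\le\frac\eta\Lambda.$$

The mean square of the left side is the length of $\chi$ divided by $N$. By Markov's inequality, $M$ is good with probability at least $1-\eta$.

For good $m$, the Cauchy–Schwarz inequality and (9) give $|\mathbb E_Pq-\mathbb E_{\hat P_m}q|\le\eta\|q\|_1$ for all $q$ of degree at most $k$. By the Hahn–Banach theorem, there is a function $\xi_m$ with $|\xi_m|\le\eta$ such that $\mathbb E_P[\xi_mq]=\mathbb E_Pq-\mathbb E_{\hat P_m}q$ for all these $q$. Define

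$$W_m=\begin{cases}\hat P_m+\xi_mP&\text{if $m$ is good,}\\P&\text{otherwise,}\end{cases}\qquad Q_m=P+\frac{W_m-\mathbb EW_M}{1+3\eta}.$$

Each $W_m$, and hence each $Q_m$, has total mass one and agrees with $P$ on every set of at most $k$ coordinates. Moreover $\mathbb EW_M\le(1+2\eta)P$ pointwise, so

$$Q_m\ge\frac{\mathbf 1\{m\text{ good}\}}{1+3\eta}\,\hat P_m\ge0.\tag{11}$$

Draw $X^T$ from $Q_m$. Since $\mathbb EQ_M=P$, the pair $(X^T,Y^T)$ has the correct law. For $|S|\le k$, the message is independent of $(Y^T,X_S)$, so $\ell_k(M)=0$.

By (11), we can introduce an index $K\in\{0,\dots,N\}$ as follows. For each $j\ge1$, we have $K=j$ and $X^T=x_j$ with conditional probability $\mathbf 1\{m\text{ good}\}/(N(1+3\eta))$. Otherwise $K=0$, which has overall probability at most $4\eta$.

We bound $H(X^T|M,K)$ by a cross-entropy. When $K=j\ge1$, use the law $p(x^T|Z=Z_j)$ from (5). When $K=0$, use the uniform law. Each $j\ge1$ has conditional probability at most $1/N$ given $(M,Y^T)$, so these indices together contribute at most the entropy in (5). Thus

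$$H(X^T|M)\le\ln(N+1)+T\,I(X;Y)+\ln T+O(1)+4\eta T\ln|\mathcal X|,$$

which gives (10). □

### B. Necessary Conditions on the Message

The lower bound compares two observers of a small set $J$ of slots. The first knows $(M,Y_J)$ and the second knows $(M,Y^T)$. If the gap is small, the first is very uncertain about $X_J$, while (3) says that the second has little uncertainty. Yet zero leakage gives both observers the same beliefs about any $k$ slots of $J$. We show that these facts force a large gap.

The first lemma will be used to establish the uncertainty of the first observer.

**Lemma 4.** *Let $M$ be symmetric with $I(M;Y^T)\le\varepsilon$, and let $1\le n\le T/2$. Then $U=(M,X_1^{n-1},Y_1^{n-1})$ satisfies*

$$I(U;Y_n)\le\frac{2(\varepsilon+n\ln|\mathcal X|)}T,\qquad I(U;Y_n|X_n)\le\frac{2\sigma(M)}T.\tag{12}$$

*Proof:* Independence of the slots and symmetry give

$$(T-n+1)\,I(U;Y_n)\le I(U;Y_n^T)\le I(M;Y^T)+H(X_1^{n-1}),$$

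$$(T-n+1)\,I(U;Y_n|X_n)\le I(U;Y_n^T|X_n^T)=I(M;Y_n^T|X^T,Y_1^{n-1})\le\sigma(M).\qquad\square$$

To compare the observers, let $\Psi=\Psi(X_J,Y_J)$ be a real unit vector, and set

$$\rho=\mathbb E[\Psi\Psi^\top|M,Y_J],\qquad\rho'=\mathbb E[\Psi\Psi^\top|M,Y^T],\qquad\delta=\mathbb E\|\rho-\rho'\|_1,\tag{13}$$

where $\|\cdot\|_1$ now denotes the trace norm.

For each $y_J$, expand $\Psi(\cdot,y_J)=\sum_{S\subseteq J}\Psi_S$ in the orthogonal (Efron–Stein) decomposition for the product law $p(x_J|y_J)$ [19, Section 8.3]. The term $\Psi_S$ depends on $x_J$ only through $x_S$. Let $\deg\Psi$ be an RV with

$$\Pr(\deg\Psi=j)=\sum_{|S|=j}\mathbb E\|\Psi_S\|^2.$$

Then $\Pr(\deg\Psi>j)$ is the least value of $\mathbb E\|\Psi-\Phi\|^2$ over all $\Phi$ that have degree at most $j$ in $x_J$ for each $y_J$. For a tensor product over disjoint sets of slots, $\deg\Psi$ is distributed as the sum of independent degrees of the factors.

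**Lemma 5.** *If $\ell_k(M)=0$, then $\delta\le4\sqrt{\Pr(\deg\Psi>k/2)}$.*

*Proof:* Let $\Phi=\sum_{|S|\le k/2}\Psi_S$, so that $\mathbb E\|\Phi\|^2\le1$. Each entry of $\Phi\Phi^\top$ is a sum of functions of $(X_S,Y_J)$ with $S\subseteq J$ and $|S|\le k$. For such $S$, zero leakage implies that the law of $X_S$ given $(M,Y^T)$ depends only on $(M,Y_S)$. Hence $\Phi\Phi^\top$ has the same conditional mean for both observers. It follows that

$$\delta\le2\,\mathbb E\|\Psi\Psi^\top-\Phi\Phi^\top\|_1\le2\,\mathbb E\big[\|\Psi-\Phi\|(1+\|\Phi\|)\big]\le4\sqrt{\mathbb E\|\Psi-\Phi\|^2}.\qquad\square$$

We now choose $\Psi$. Let $\varphi:\mathcal X\times\mathcal Y\to\mathbb R$ satisfy $\mathbb E\varphi^2=1$ and $\varphi^2\le\zeta$, and write $\varphi_t=\varphi(X_t,Y_t)$. Split $J=[n]$, with $n=db$, into $d$ consecutive groups $J_1,\dots,J_d$ of $b$ slots. Put

$$w_j=b^{-1/2}(\varphi_t)_{t\in J_j},\qquad\psi_j=w_j/\|w_j\|,\qquad\Psi=\psi_1\otimes\dots\otimes\psi_d,\tag{14}$$

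where $\psi_j$ is a fixed unit vector if $w_j=0$.

We need three standard facts about the von Neumann entropy $\mathsf S(\rho)=-\operatorname{tr}\rho\ln\rho$ of positive semidefinite matrices of trace one.

1. The entropy of a mixture of rank-one projectors is at most the Shannon entropy of the weights [20, Ch. 11].
2. $\mathsf S(\sum_ip_i\,\alpha_i\otimes\beta_i)\ge\mathsf S(\sum_ip_i\alpha_i)+\sum_ip_i\mathsf S(\beta_i)$, by concavity of the conditional entropy [20, Ch. 11].
3. In dimension $N$, $|\mathsf S(\rho)-\mathsf S(\rho')|\le\frac12\|\rho-\rho'\|_1\ln N+\ln2$ [21].

**Lemma 6.** *Let $M$ be symmetric, let $\Psi$ be as in (14), and let $v=\mathbb E\operatorname{Var}(\varphi_n|M,X_1^{n-1},Y_1^n)$. For every $s\ge1/b$,*

$$\sigma(M)\ge d\left(\frac v{1+s\zeta}-\sqrt{\frac{\zeta-1}b}\right)\ln(sb)-\frac\delta2\,d\ln b-2d.\tag{15}$$

*Proof:* Let $\mathcal C_j=(M,Y_J,X_{J_1},\dots,X_{J_{j-1}})$ and $\rho_j=\mathbb E[\psi_j\psi_j^\top|\mathcal C_j]$. Applying Fact 2 once per group gives $\mathbb E\,\mathsf S(\rho)\ge\sum_j\mathbb E\,\mathsf S(\rho_j)$. With (3) and Facts 1 and 3, we obtain

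$$\sigma(M)\ge H(X_J|M,Y^T)\ge\mathbb E\,\mathsf S(\rho')\ge\sum_{j=1}^d\mathbb E\,\mathsf S(\rho_j)-\frac\delta2\,d\ln b-\ln2.\tag{16}$$

We bound each $\mathsf S(\rho_j)$ by a determinant. Put $B=sb\ge1$ and $\mathcal L(A)=B^{-1}\ln\det(\mathrm{Id}+BA)$. For $a\in(0,1]$ and $u=Ba$, we have $\ln B\le\ln(1/a)+\ln(1+u)$. Since $\ln(1+u)\le\min\{u,\sqrt u\}$,

$$\ln(1+u)\ln B\le u\ln(1/a)+u.$$

Dividing by $B$ and summing over the positive eigenvalues $a$ of $\rho_j$ gives

$$\mathsf S(\rho_j)\ge\mathcal L(\rho_j)\ln B-1.\tag{17}$$

On positive semidefinite matrices, the gradient $(\mathrm{Id}+BA)^{-1}$ of $\mathcal L$ has operator norm at most one, so $\mathcal L$ is 1-Lipschitz in trace norm. Let $A_j=\mathbb E[w_jw_j^\top|\mathcal C_j]$. Since $\operatorname{Var}(\varphi^2)\le\zeta-1$,

$$\mathbb E|\mathcal L(\rho_j)-\mathcal L(A_j)|\le\mathbb E\big|1-\|w_j\|^2\big|\le\sqrt{(\zeta-1)/b}.\tag{18}$$

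Finally, $\det(\mathrm{Id}+BA_j)$ is the product of its Cholesky pivots. The pivot at $t\in J_j$ is the minimum of

$$\|a\|^2+s\,\mathbb E\Big[\Big(\sum_{i\in J_j}a_i\varphi_i\Big)^2\,\Big|\,\mathcal C_j\Big]$$

over vectors $a$ with $a_t=1$ and $a_i=0$ for $i>t$. It is therefore at least $1+sv_t$, where

$$v_t=\mathbb E\big[\operatorname{Var}(\varphi_t|M,Y_J,X_1^{t-1})\,\big|\,\mathcal C_j\big]\le\zeta.$$

Conditioning further on $X_{t+1}^n$ and using symmetry shows that $\mathbb Ev_t\ge v$. As $\ln(1+sv_t)\ge sv_t/(1+s\zeta)$, we get $\mathbb E\,\mathcal L(A_j)\ge v/(1+s\zeta)$. Together with (16)–(18), this proves (15). □

### C. The Size of the Gap

If $\Delta=0$, slot-by-slot encoding already meets the bound of [1] with zero leakage. For all other sources, the order of the gap is as follows.

**Theorem 2.** *Suppose that $\Delta>0$. There are constants $c,C,T_0>0$ such that, for all $T\ge T_0$, $2\le k<T$ and $0\le\varepsilon\le1/T$,*

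$$c\,(k+L)\le G(T,k,\varepsilon)\le C\,(k+L),\qquad L\triangleq\min\Big\{\ln\frac1\varepsilon,\ k\ln\frac Tk\Big\},\tag{19}$$

*where $1/0=\infty$.*

*Proof:* For $\varepsilon>0$, Lemma 2 with constant $U$ and $\theta=1$ gives $G=O(k+\ln(1/\varepsilon))$, because $H_1\le\ln|\mathcal X|$ and $\ln T\le\ln(1/\varepsilon)$. Lemma 3 gives $G=O(k+k\ln(T/k))$, because $\ln T\le k+k\ln(T/k)$. This proves the upper bound.

For the lower bound, let $M$ be symmetric with $\ell_k(M)\le\varepsilon$. By (3), it suffices to prove $\sigma(M)=\Omega(k+L)$. Lemma 1 gives $\sigma(M)\ge k\,(H(X|U)-I(X;Y))-\varepsilon$ for some $U$ with $I(U;Y)\le\varepsilon$. By compactness, $\sigma(M)\ge k\Delta/2$ for large $T$. It thus remains to find constants $c_1,C_1>0$ such that

$$\sigma(M)\ge c_1L-C_1k.\tag{20}$$

We claim that some $\gamma>0$ has the following property. Whenever $I(U;Y)\le\gamma$ and $I(U;Y|X)\le\gamma$, there is a function $\varphi:\mathcal X\to\{\pm1\}$ with $\mathbb E\operatorname{Var}(\varphi(X)|U,Y)\ge\gamma$. Otherwise compactness yields a $U$ with $I(U;Y)=I(U;Y|X)=H(X|U,Y)=0$, and (3) with $T=1$ gives $\Delta=0$.

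If $\sigma(M)>\gamma T/2$, then (20) holds because $L\le T$. Assume otherwise. Fix $\beta\in(0,1)$ with $\beta\ln|\mathcal X|\le\gamma/2$, and choose

$$d=\lfloor k/2\rfloor,\qquad b=\big\lfloor\min\{\beta T/k,\ \varepsilon^{-1/k}\}\big\rfloor.$$

The minimum is at least $\beta e^{L/k}$. If $b=0$, then $L\le k\ln(1/\beta)$ and (20) is trivial. Otherwise $\ln b\ge L/k-\ln(2/\beta)$ and $n=db\le\beta T/2$. For large $T$, both quantities in (12) are at most $\gamma$. The claim then provides a $\pm1$-valued $\varphi$ with $v\ge\gamma$.

For this $\varphi$, each entry of $\Psi\Psi^\top$ is $b^{-d}$ times a $\pm1$-valued function of some $X_S$, with $S\subseteq J$ and $|S|\le2d\le k$. Also,

$$I(X_S;Y_{\bar J}|M,Y_J)\le I(M,X_S,Y_S;Y_{\bar S})\le\varepsilon.$$

By Pinsker's inequality, each of the $b^{2d}$ entries of $\rho-\rho'$ has mean square at most $2\varepsilon b^{-2d}$. The trace norm is at most $b^{d/2}$ times the Frobenius norm, so for large $T$,

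$$\delta\le\sqrt{2\varepsilon b^d}\le\sqrt2\,\varepsilon^{1/4}\le\gamma/2.$$

Lemma 6 with $s=\zeta=1$, together with $d\ge k/3$, now gives

$$\sigma(M)\ge\frac\gamma4\,d\ln b-2d\ge\frac\gamma{12}\Big(L-k\ln\frac2\beta\Big)-k.$$

This is (20). □

Two consequences hold whenever $\Delta>0$. First, a scheme with the $O(\ln T)$ gap of [2] cannot keep zero leakage once a sufficiently large constant number of slots is exposed. Second, for $k\sim\kappa T$, zero leakage costs at least $c\kappa\ln(1/\kappa)$ per slot. By (8), this exceeds the cost of vanishing leakage by an unbounded factor as $\kappa\to0$.

The constants can be made explicit under a rank condition. It holds, for example, whenever $X$ is binary and not independent of $Y$.

**Theorem 3.** *Suppose that $H(X|Y)>0$ and that the distributions $p(Y|X=x)$, $x\in\mathcal X$, are linearly independent. If $k\to\infty$ and $k/T\to0$, then*

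$$\Big(\frac12-o(1)\Big)\,k\ln\frac Tk\le G(T,k,0)\le(1+o(1))\,k\ln\frac Tk.\tag{21}$$

*Proof:* The upper bound follows from Lemma 3, since $k+\ln T=o(k\ln(T/k))$. For the lower bound, we may therefore restrict attention to symmetric $M$ with $\ell_k(M)=0$ and $\sigma(M)=o(T)$.

Since $H(X|Y)>0$, we can choose $\varphi$ with $\mathbb E[\varphi|Y]=0$ and $\mathbb E\varphi^2=1$. Fix $\beta\in(0,1/2)$ and set $d=\lfloor(1-\beta)k/2\rfloor$, $b=\lfloor\beta T/k\rfloor$ and $s=\beta$. Note that $b\to\infty$.

We first show that $v$ is close to one. If $I(U;Y)=I(U;Y|X)=0$, then $\sum_xp(x|u)p(y|x)=p(y)$ for all $u$ and $y$. Linear independence forces $p(x|u)=p(x)$. Thus $U$ is independent of $(X,Y)$, and $\mathbb E\operatorname{Var}(\varphi|U,Y)=1$. In Lemma 4, the two informations are at most $\beta\ln|\mathcal X|$ and $o(1)$. By compactness, $v\ge1-\omega(\beta)$ for large $T$, where $\omega(\beta)\to0$ as $\beta\to0$.

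Next we show that $\delta\to0$. Put $r=\|w_j\|\le\sqrt\zeta$. Then

$$\|\psi_j-w_j\|=|r-1|,\qquad\big\|\psi_j-\tfrac12(3-r^2)w_j\big\|=\tfrac12(r-1)^2(r+2).$$

The two approximations have degree at most one and two. Moreover $|r-1|\le|r^2-1|$, and $r^2$ is an average of $b$ bounded i.i.d. variables of mean one. Hence

$$\Pr(\deg\psi_j>1)=O(b^{-1}),\qquad\Pr(\deg\psi_j>2)=O(b^{-2}).$$

As $\deg\psi_j\le b$, it follows that $\mathbb E(\deg\psi_j-1)^+=O(1/b)$. Since $k/2-d\ge\beta k/2$, Markov's inequality gives $\Pr(\deg\Psi>k/2)=O(1/(\beta b))$. By Lemma 5, $\delta\to0$.

Lemma 6 now yields

$$\sigma(M)\ge\left(\frac{(1-\beta)(1-\omega(\beta))}{2(1+\beta\zeta)}-o(1)\right)k\ln\frac Tk.$$

Letting $\beta\to0$ completes the proof. □

## V. When Using Time No Longer Helps

Under zero leakage, the whole benefit of aggregation can vanish while most slots are still unexposed. Let

$$\Gamma\triangleq1-\mathbb E\,p(X|Y),$$

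the probability that two conditionally independent draws of $X$ given $Y$ differ.

**Theorem 4.** *Fix $\alpha>0$. If $(2\Gamma+\alpha)T\le k<T$, then for large $T$,*

$$T\Delta-e^{-\alpha^2T/5}\le G(T,k,0)\le T\Delta.\tag{22}$$

*Proof:* The upper bound is slot-by-slot encoding. For the lower bound, let $\ell_k(M)=0$ and fix $t$. Take $J=[t-1]$ and $\Psi=\bigotimes_{j\in J}\mathbf e_{X_j}$, where $(\mathbf e_x)$ is the standard basis of $\mathbb R^{\mathcal X}$. Each factor has degree one with probability $\mathbb E\|\mathbf e_X-p(\cdot|Y)\|^2=\Gamma$, and degree zero otherwise. By Hoeffding's inequality and Lemma 5,

$$\delta\le2\tau,\qquad\tau\triangleq2e^{-\alpha^2T/4}.$$

Here $\rho$ and $\rho'$ are diagonal, with diagonals $p(X_J|M,Y_J)$ and $p(X_J|M,Y^T)$. Since $M$ is independent of $Y^T$, the law of $(M,Y^T,X_J)$ is within total variation distance $\tau$ of $p(m)\,p(y^T)\,p(x_J|m,y_J)$. With $U=(M,X_J)$, the law of $(U,Y_t)$ is thus within $\tau$ of the product of its marginals.

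A maximal coupling conditional on $Y_t$ gives an RV $U'$, independent of $Y_t$, with $\Pr(U'\ne U)\le\tau$. This is a perfectly private single-slot message. Conditioning on whether $U'=U$ gives, for $\tau\le1/2$,

$$I(X;Y)+\Delta\le H(X_t|U')\le H(X_t|M,X_1^{t-1})+\tau\ln|\mathcal X|+h(\tau),$$

where $h$ is the binary entropy. Sum over $t$, and note that $T(\tau\ln|\mathcal X|+h(\tau))\le e^{-\alpha^2T/5}$ for large $T$. □

For the three-letter example of [1, Fig. 4], the normalized equivocation $\delta_U=H(X^T|M)/H(X^T)$ is $0.5$ for one slot, and its lower bound is $0.274$. Here $\Gamma=1/3$. Under zero leakage, the optimal $\delta_U$ therefore returns to $0.5$ as $T\to\infty$ for every $\kappa>2/3$.

The collapse can occur much earlier. Let $X$ be a uniform bit, and let $Y$ differ from it with probability $p<1/2$. In a single slot, functional representation lets us assume that $X$ is a function of $(M,Y)$. Then $H(X|M=m)$ is zero if this function of $Y$ is constant, and $\ln2$ otherwise. Each of the two constants can have probability $p$ and no more, so the best single-slot utility is $I(M;X)=2p\ln2$.

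For this source $\Gamma=2p(1-p)$. When $\kappa>4p(1-p)$, the limiting utility $I(M;X^T)/T$ is thus exactly $2p\ln2$ under zero leakage. Under the vanishing leakage of Theorem 1, it is at least $(1-\kappa)h(p)$ by (8). For $p=0.01$:

| Setting | Limiting utility per slot (bits) |
|---|---|
| Slot-by-slot encoding | $0.020$ |
| Aggregation, no exposure | $0.081$ |
| Aggregation, 4% of slots exposed, vanishing leakage | at least $0.077$ |
| Aggregation, 4% of slots exposed, zero leakage | $0.020$ |

The threshold $4p(1-p)$ has the right order as $p\to0$. At $\kappa=p/4$, Lemma 3 bounds the limiting gap per slot by $\frac p4\ln(72e/p^2)=(\frac12+o(1))h(p)$. The remaining utility is then much larger than $2p\ln2$.

## VI. Conclusion

We have measured how far the gains of aggregation survive the exposure of raw time slots, for finite i.i.d. sources. Under subexponentially vanishing leakage, a single-letter formula interpolates between the lower bound and the linear program of [1]. Under zero leakage, sources with a single-slot gap pay an additional logarithmic factor, and the gain disappears once the exposed fraction exceeds $2\Gamma$.

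We have not closed the factor of two in Theorem 3, nor found the exact zero-leakage rate for $0<\kappa\le2\Gamma$. Exposed sets chosen after seeing the message, and data correlated over time, are not treated here.
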